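# Timed Specification Theory without Non-Zenoness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chilton, Kwiatkowska and Wang showed that substitutive equivalence of realisable timed specifications is the weakest congruence for parallel composition, conjunction, disjunction and quotient that preserves freedom from safety and bounded-liveness errors. They assume that no component has a Zeno execution, not even one caused by its inputs. This excludes every component that accepts some input unconditionally.

We remove the assumption, and also the restriction to bounded liveness. For specifications with arbitrary linear-time assumptions and guarantees, we characterise substitutive refinement by two trace inclusions and prove the weakest congruence theorem. The operators now include hiding and quotient under partial observation. The theorem holds whether Zeno output is treated as an error, is declared unrealisable, or is excluded by a bound on the output rate. Under the first two readings it specialises to the earlier theorem, on specifications that remain non-Zeno when determinised.

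Under these two readings we also determine the complexity of refinement between expressions over timed I/O automata with Muller-style liveness conditions, without hiding or partial observation. It is EXPTIME-complete for deterministic automata, Zeno or not, and 2EXPTIME-complete when non-Zeno nondeterministic automata are added. Both problems are decidable under the third reading.

*Keywords:* timed automata, timed interfaces, specification theory, liveness, Zeno behaviour, weakest congruence, conjunction, quotient

## 1 Introduction

A specification theory lets a real-time system be designed one component at a time. Each specification records what a component assumes and what it guarantees. Parallel composition assembles components, conjunction and disjunction combine requirements, and quotient describes a missing part. One specification refines another if it can take its place without causing new incompatibility errors.

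Chilton, Kwiatkowska and Wang built such a theory for components that can stop time [9], and then for *realisable* components, which cannot [10]. The main theorem of [10] says that substitutive equivalence is the weakest error-preserving congruence for the four operators. It has two restrictions.

First, all systems must be non-Zeno: infinitely many actions in finite time must lead to the error state after finitely many of them. This applies to inputs too. A component that is always willing to receive an input is therefore excluded, because the input could be repeated at a single instant. In particular, every specification of the input-enabled theory [11, 16] is excluded as soon as it has an input. That theory, in its revised form [16], leaves time divergence to future work.

Secondly, every violation must show on a finite trace. One can require an answer within ten time units, but cannot require an eventual answer or assume fairness.

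In this paper we lift both restrictions. Specifications become pairs of sets of finite and infinite traces, Zeno traces included. A Zeno run of a closed system counts as a further kind of incompatibility error. The local backpropagation of [10] fails in this setting (Section 6), and we replace it by an infinite game. What a component is physically able to do is a parameter of the theory, called a *discipline*. The main instances are the liberal, receptive and bounded-rate disciplines.

The contributions are as follows.

1. Under every discipline, refinement has a fully abstract trace characterisation (Theorem 1). It is the weakest error-preserving precongruence, and its equivalence is a congruence for the four operators, mirror, hiding and quotient under partial observation (Theorem 2). No non-Zenoness, determinism or regularity is assumed.
2. Under the liberal and receptive disciplines, this extends [10] conservatively, on specifications whose determinisations are also non-Zeno (Theorem 3).
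3. For automata, we obtain the decidability and complexity results stated in the abstract (Theorem 4). For comparison, [10] obtains automation under strong non-Zenoness and gives no complexity bounds.

Several ingredients are borrowed. Mirrors come from Dill [14], realisable parts from Abadi and Lamport [1], and composition of receptive timed strategies from Segala et al. [21]. Section 7 gives further credits.

**Outline.** Section 2 introduces traces, games and specifications. Section 3 treats composition and refinement. Section 4 defines the remaining operators, proves the congruence theorem and recovers the non-Zeno theory. Section 5 gives the decision procedures and Section 6 some examples. Sections 7 and 8 discuss related and future work. The appendices contain a determinisation construction and the lower bounds.

## 2 Timed Traces, Games and Specifications

### 2.1 Timed traces

An *event* over a finite alphabet $A$ is a pair $(a,t)\in A\times\mathbb R_{\ge0}$. A *trace* is a pair $w=(e,D)$, where

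- $e$ is a finite or infinite sequence of events with nondecreasing times;
- the *domain* $D$ is an initial segment of $\mathbb R_{\ge0}$ containing $0$ and all times in $e$, and is the least such segment if $e$ is infinite.

We write $\mathrm{Tr}$ for the set of traces over the alphabet at hand. A trace is *divergent* if $D=\mathbb R_{\ge0}$, and *Zeno* if $e$ is infinite and $D$ is bounded. It is *complete* if it is divergent or Zeno. It is a *history* if $e$ is finite and $D=[0,t]$ for some $t$. The history with no events and domain $\{0\}$ is $\epsilon$.

**Prefix and projection.** We put $(u,C)\preceq(e,D)$ if the traces are equal, or if all of the following hold: $u$ is a finite prefix of $e$; $C\subseteq D$; and $C\subseteq[0,s]$ whenever $u$ is followed in $e$ by an event at time $s$. The prefixes of a trace form a chain, and proper prefixes are incomplete. The projection $w{\restriction}X$ deletes the events whose actions are outside $X$ and keeps the domain.

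**Lemma 1.** *The prefixes of $w{\restriction}X$ are the projections of the prefixes of $w$. The same holds for history prefixes.*

*Proof.* Projection preserves $\preceq$ by definition. Conversely, let $w=(e,D)$, and let $(v,C)\preceq w{\restriction}X$ be a proper prefix or a history. (The remaining case is trivial.) Take the shortest prefix $u$ of $e$ that projects to $v$. Append the next event of $e$ for as long as its time $s$ satisfies $C\not\subseteq[0,s]$. No appended action is in $X$.

If this never stopped, every time in $e$ would lie strictly below a point of $C$. Then $(v,C)=w{\restriction}X$ and $C$ would have no maximum, contrary to our choice. So it stops, with $(u,C)\preceq w$. ∎

### 2.2 Timed I/O games and realisation

Let $A=I\uplus O$. An *$O$-strategy* $\sigma$ from a history $h$ makes a proposal at $h$ and after each later event, depending on the events so far. It either *idles* or proposes an event $(a,t)$ with $a\in O$ and $t$ not before the current time. Its *deadline* is $\infty$ or $t$, respectively.

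A trace $w\succeq h$ is an *outcome* of $\sigma$ if:

- every event after $h$ occurs no later than the deadline then in force;
- every $O$-event after $h$ is the one proposed;
- when $w$ has finitely many events, its domain does not pass the last deadline.

Ties may thus be resolved either way, as by the adversarial coin of [10]. Every trace between $h$ and an outcome is an outcome. If a history $h'$ is an outcome, then $\sigma$ restricts to a strategy from $h'$.

We call $h$ *$O$-winning for* a set $X$ if some $O$-strategy from $h$ has all its outcomes in $X$. The same definitions apply with $I$ and $O$ exchanged.

**Definition 1.** A *discipline* is a class $\mathcal D$ of traces such that:

- (D1) every trace with finitely many events is in $\mathcal D$;
- (D2) $w{\restriction}(X\cup Y)\in\mathcal D$ iff $w{\restriction}X\in\mathcal D$ and $w{\restriction}Y\in\mathcal D$.

The *$O$-admissible* traces form the set $\mathrm{Adm}_O=\{w: w{\restriction}O\in\mathcal D\}$.

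The *liberal* discipline contains all traces. The *receptive* discipline contains the non-Zeno traces. The *bounded-rate* discipline contains each trace for which some $k$ bounds the number of events in every interval $[j,j+1)$, $j\in\mathbb N$. The last also rules out controllers that act ever faster while letting time diverge (cf. [8]). Unless stated otherwise, the discipline is fixed and arbitrary.

**Realisation.** A set $X\subseteq\mathrm{Adm}_O$ is *$O$-realisable* if it is prefix-closed and each of its histories is $O$-winning for $X$. Unions of realisable sets are realisable. Hence every set $X$ has a greatest $O$-realisable subset, written $\mathsf R_O(X)$.

**Lemma 2.** *Let $X'=X\cap\mathrm{Adm}_O$. Then $w\in\mathsf R_O(X)$ iff all prefixes of $w$ lie in $X'$ and all history prefixes of $w$ are $O$-winning for $X'$.*

*Proof.* Let $Y$ be the set described. It is prefix-closed and contains every realisable subset of $X$. Let $h\in Y$ be a history, and let $w$ be an outcome of a strategy that wins $X'$ from $h$. Each prefix of $w$ is a prefix of $h$ or an outcome, and each history outcome is winning by restriction. So $w\in Y$, and $Y$ is realisable. ∎

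### 2.3 Specifications

**Definition 2.** A *specification* is a tuple $P=(I,O,G,E)$, where $G$ is $O$-realisable and $E\subseteq G$ contains all Zeno traces of $G$.

The set $G$ holds the behaviours that the component may take part in. The set $E$ holds the *errors*, in which its assumptions are violated. The *unrealisable* specification $\top$ has $G=E=\emptyset$; every other specification has $\epsilon\in G$. The *inconsistent* specification $\bot$ has $G=E=\mathrm{Adm}_O$.

Any two sets $E_0\subseteq G_0$ *denote* the specification
$$G=\mathsf R_O(G_0),\qquad E=\{w\in G: w\in E_0\text{ or }w\text{ is Zeno}\}. \tag{1}$$
The Zeno clause of Definition 2 is thus a convention about errors, and does not restrict the systems that can be described.

**Transition systems.** A timed I/O transition system (TIOTS) has plain states and an error state $\bot$. Its transitions are labelled by actions and positive delays, delays are additive, and $\bot$ has exactly one self-loop for each label. A trace is *faulty* if one of its history prefixes can lead to $\bot$. We take $E_0$ to be the faulty traces, and $G_0$ the traces all of whose history prefixes are executable.

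A TIOTS is *timestop-free* if each reachable plain state enables every input, and enables either all delays or an output after some (possibly zero) delay. It is *classical* if, moreover, it has no Zeno execution through plain states. The classical TIOTSs are the specifications of [10].

**Lemma 3.** *We have $G=G_0\cap\mathrm{Adm}_O$ for timestop-free TIOTSs under the liberal discipline, and for classical TIOTSs under the receptive discipline.*

*Proof.* Given an executable history, choose a state it reaches. Idle if that state is $\bot$ or enables all delays. Otherwise propose an output that is enabled after some delay. By additivity and input-enabledness, any next event leads to a new state, from which we continue in the same way.

All outcomes lie in $G_0$. An outcome with infinitely many outputs comes from an execution through plain states, so it is divergent if the system is classical. ∎

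**Live automata.** A timed I/O automaton (TIOA) [10] is a timed automaton with inputs and outputs. Each location has an invariant and a co-invariant, both downward closed. Clock constraints are Boolean combinations of $x\bowtie d$ and $x-y\bowtie d$, with $d\in\mathbb N$.

A configuration is plain if it satisfies the invariant and the co-invariant. Reaching a configuration that satisfies only the invariant leads to $\bot$, as does an input with no enabled edge. Other steps that violate an invariant are disabled. A *run* is an execution through plain configurations.

A *live TIOA* also has a guarantee $\gamma$ and an assumption $\alpha$. These are Boolean formulas, evaluated on runs over complete traces, with three kinds of atom:

- time diverges;
- action $a$ occurs infinitely often;
- location $l$ is entered infinitely often or is the last location of the run.

Here $G_0$ consists of the faulty traces, the incomplete traces with a run, and the complete traces with a run satisfying $\gamma$. The set $E_0$ consists of the faulty traces and the complete traces with a run satisfying $\gamma\wedge\neg\alpha$. For $\gamma=\alpha=\mathit{true}$ this is the TIOTS semantics, by König's lemma.

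## 3 Composition and Refinement

### 3.1 Parallel composition and hiding

Let $P_i=(I_i,O_i,G_i,E_i)$ have alphabet $A_i$ for $i=0,1$, with $O_0\cap O_1=\emptyset$. Then $P_0\parallel P_1$ has alphabet $A_0\cup A_1$, outputs $O_0\cup O_1$, and
$$G=\{w: w{\restriction}A_i\in G_i\text{ for both }i\},\qquad E=\{w\in G: w{\restriction}A_i\in E_i\text{ for some }i\}.$$
These formulas show that $\parallel$ is commutative and associative.

**Lemma 4.** *$P_0\parallel P_1$ is a specification. It differs from $\top$ if both operands do.*

*Proof.* The set $G$ is prefix-closed by Lemma 1 and admissible by (D2). It contains $\epsilon$ if both $G_i$ do. A Zeno trace has a Zeno projection, so the Zeno traces of $G$ lie in $E$.

Let $h\in G$ be a history, and let $\sigma_i$ win $G_i$ from $h{\restriction}A_i$. Consult each $\sigma_i$ on the projected events and adopt the proposal with the earlier deadline, preferring $\sigma_0$ in a tie.

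Along an outcome, time never passes the current deadline of either $\sigma_i$, so the proposals are legal. Each $O_i$-event was proposed by $\sigma_i$, since the output sets are disjoint. If the projection on $A_i$ has finitely many events, its domain stays within the last deadline of $\sigma_i$. So each projection is an outcome of $\sigma_i$, and the outcome lies in $G$. ∎

A specification is *closed* if $I=\emptyset$, and *error-free* if $E=\emptyset$. A closed error-free specification cannot block time. It has no Zeno behaviour, and a winning strategy extends each of its histories to a divergent behaviour.

**Hiding.** For $H\subseteq O$ put $A'=A\setminus H$. The specification $P/H$ has inputs $I$ and outputs $O\setminus H$. Its error set $E'$ consists of the $(O\setminus H)$-admissible extensions of traces in $E{\restriction}A'$. Its behaviours are $G'=(G{\restriction}A')\cup E'$.

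An *environment* for a specification is a specification with the inputs and outputs exchanged.

**Lemma 5.** *$P/H$ is a specification. For every environment $R$ of $P/H$, the system $(P/H)\parallel R$ is error-free iff $P\parallel R$ is.*

*Proof.* A prefix of an extension of $v$ is comparable with $v$. With Lemma 1, this shows that $G'$ is prefix-closed. Admissibility follows from (D2). A trace with a Zeno projection is Zeno, so the Zeno traces of $G'$ lie in $E'$.

From a history in $E'$, idling wins. Any other history of $G'$ is the projection of a history $k\in G$, by Lemma 1. Let $\sigma$ win $G$ from $k$. We simulate $\sigma$, updating $k$ after each visible event so that it remains an outcome of $\sigma$ and projects to the current visible history.

Let $\rho$ be the outcome obtained by running $\sigma$ from $k$ without inputs, stopping after the first visible output if there is one. Propose that output, or idle if there is none. If the output is performed, set $k:=\rho$. If instead an input arrives at time $s$, there are two cases.

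- If $s$ is in the domain of $\rho$, Lemma 1 gives a history between $k$ and $\rho$ that ends at time $s$ and has no new visible event. Append the input to it to obtain the new $k$.
- Otherwise $\rho$ is Zeno, so $\rho\in E$, and the visible trace extends $\rho{\restriction}A'$. Idle from now on. All further outcomes lie in $E'$.

Consider an outcome in which the second case never arises. If it has infinitely many events, it is the projection of the limit of the histories $k$, which is an outcome of $\sigma$. Otherwise, for the last $\rho$, either it is a prefix of $\rho{\restriction}A'$, or $\rho$ is Zeno and it extends $\rho{\restriction}A'$. In each case it lies in $G'$.

Finally, $P\parallel R$ is error-free iff $E{\restriction}A'$ misses $G_R$ and $G{\restriction}A'$ misses $E_R$. As $G_R$ is prefix-closed, the first condition says that $E'$ misses $G_R$. Given this and $E_R\subseteq G_R$, the second says that $G'$ misses $E_R$. ∎

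### 3.2 Refinement and its characterisation

For an environment $R$ of $P$, we write $P\perp R$ if $P\parallel R$ is error-free. Explicitly,
$$P\perp R\iff E_P\cap G_R=\emptyset\ \text{ and }\ G_P\cap E_R=\emptyset .$$

**Definition 3.** Let $P$ and $Q$ have the same inputs and outputs. Then $Q$ *refines* $P$, written $P\sqsubseteq Q$, if $P\perp R$ implies $Q\perp R$ for all environments $R$. Mutual refinement is written $\simeq$.

It does not matter whether $R=\top$ is allowed, since $P\perp\top$ always holds.

**Mirror and normalisation.** The traces from which an admissible environment can keep avoiding errors form the set
$$U_P=\mathsf R_I(\mathrm{Tr}\setminus E_P).$$
The *mirror* of $P$ is $P^\neg=(O,I,U_P,U_P\setminus G_P)$. It is a specification, because a Zeno trace outside $E_P$ is outside $G_P$. The *normalisation* of $P$ is $P^N=P^{\neg\neg}$. We write $P\le Q$ if $G_P\subseteq G_Q$ and $E_P\subseteq E_Q$.

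**Lemma 6.** *$P\perp R$ iff $R\le P^\neg$. Moreover, mirror reverses $\le$, and we have $P\le P^N$ and $P^{\neg\neg\neg}=P^\neg$.*

*Proof.* As $G_R$ is $I$-realisable, it misses $E_P$ iff $G_R\subseteq U_P$. In that case $E_R$ misses $G_P$ iff $E_R\subseteq U_P\setminus G_P$.

In particular $P\perp P^\neg$, so the symmetry of $\perp$ gives $P\le P^N$. If $P\le Q$, then $P\perp Q^\neg$, whence $Q^\neg\le P^\neg$. These two facts give the two inequalities between $P^{\neg\neg\neg}$ and $P^\neg$. ∎

**Theorem 1 (Full abstraction).** *Under every discipline, the following are equivalent:*

1. *$P\sqsubseteq Q$;*
2. *$P^\neg\parallel Q$ is error-free;*
3. *$U_P\subseteq U_Q$ and $G_Q\cap U_P\subseteq G_P$;*
4. *$Q^N\le P^N$.*

*Proof.* (1) implies (2) because $P\perp P^\neg$. If (2) holds and $P\perp R$, then $R\le P^\neg$, so $Q\perp R$. This gives (1).

Condition (2) says that $U_P$ misses $E_Q$ and that $U_P\setminus G_P$ misses $G_Q$. Since $U_P$ is $I$-realisable, this is (3). By Lemma 6, (2) is also equivalent to $Q\le P^N$, and hence to (4). ∎

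## 4 Operators and the Congruence Theorem

### 4.1 General case

Let the specifications $P_j$ have common inputs and outputs. Their *disjunction* $\bigvee_jP_j$ is the componentwise union, which is a specification. Their *conjunction* is $\bigwedge_jP_j=(\bigvee_jP_j^\neg)^\neg$.

For quotient, suppose that $A_Q\subseteq A_P$ and $O_Q\subseteq O_P$. Let $H\subseteq A_Q\setminus(O_P\setminus O_Q)$ be a set of actions that the missing component cannot observe. We define
$$P\,\%_H\,Q=\big((P^\neg\parallel Q)/H\big)^\neg .$$
Its outputs are $O_P\setminus O_Q$ and its inputs are $(I_P\cup O_Q)\setminus H$. For $H=\emptyset$, Lemmas 5 and 6 show that it equals $(P^\neg\parallel Q)^\neg$, which we write $P\,\%\,Q$.

**Proposition 1.** *For all $X$ with the appropriate inputs and outputs:*

1. *$X\sqsubseteq\bigvee_jP_j$ iff $X\sqsubseteq P_j$ for all $j$;*
2. *$\bigwedge_jP_j\sqsubseteq X$ iff $P_j\sqsubseteq X$ for all $j$;*
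3. *$P\,\%_H\,Q\sqsubseteq X$ iff $P\sqsubseteq X\parallel Q$.*

*Proof.* We have $R\perp\bigvee_jP_j$ iff $R\perp P_j$ for all $j$. Taking $R=X^\neg$ gives (1) by Theorem 1.

Lemma 6 and Theorem 1 give
$$Y^\neg\sqsubseteq X\iff X\le Y^{\neg\neg\neg}=Y^\neg\iff X\perp Y. \tag{2}$$
Taking $Y=\bigvee_jP_j^\neg$ proves the second claim.

For the third, take $Y=(P^\neg\parallel Q)/H$. By Lemma 5, $X\perp Y$ iff $P^\neg\parallel Q\parallel X$ is error-free. By Theorem 1, this means $P\sqsubseteq X\parallel Q$. ∎

**Theorem 2 (Weakest congruence).** *Under every discipline:*

1. *$\sqsubseteq$ is preserved by parallel composition, hiding, and arbitrary conjunction and disjunction. Mirror reverses it. Quotient $\%_H$ is monotone in its first argument and antitone in its second. Hence $\simeq$ is a congruence for all these operators.*
2. *$\sqsubseteq$ is the weakest precongruence for $\parallel$, between specifications with the same inputs and outputs, that preserves error-freedom of closed systems.*

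*Proof.* Let $P\sqsubseteq Q$.

*Parallel composition.* Suppose $(P\parallel S)\perp R$. Put $T=S\parallel R$ and $H=A_S\setminus A_P$. The inputs of $T$ are exactly $O_P$, so $T/H$ is an environment for $P$. Associativity and Lemma 5 give $P\perp T/H$. Hence $Q\perp T/H$, and the same steps in reverse give $(Q\parallel S)\perp R$.

*Hiding.* Let $V_H$ have inputs $H$, no outputs, all traces as behaviours, and the Zeno traces as errors. Then $X\parallel V_H=X$ whenever $H\subseteq A_X$. If $P/H\perp R$, Lemma 5 gives $P\perp(R\parallel V_H)$. So $Q\perp(R\parallel V_H)$, and $Q/H\perp R$.

*Other operators.* By (2) and Theorem 1, $Q^\neg\sqsubseteq P^\neg$ iff $P^\neg\perp Q$ iff $P\sqsubseteq Q$. Monotonicity of conjunction and disjunction follows from Proposition 1. The claim for quotient follows from its definition.

*Part 2.* If $P$ is closed and error-free, then $P\perp V_{A_P}$. So $Q\perp V_{A_P}$, and $Q$ is error-free. Conversely, if a precongruence relates $P$ to $Q$, it relates $P\parallel R$ to $Q\parallel R$ for every environment $R$. If it also preserves error-freedom, then $P\sqsubseteq Q$. ∎

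### 4.2 Non-Zeno case

In [10], $P\sqsubseteq_rQ$ means that every classical environment whose product with $P$ cannot reach $\bot$ has the same property with $Q$. Such a product reaches $\bot$ iff some history is executable on both sides and can lead to $\bot$ on one.

That theory determinises its specifications while considering only non-Zeno systems, so it needs their determinisations to be non-Zeno as well. For classical TIOAs this is automatic, by König's lemma. In terms of traces, it is condition (F3) below.

Call a specification *finitary* if:

- (F1) $G$ consists of the $O$-admissible traces whose history prefixes all lie in $G$;
- (F2) $E$ consists of the $O$-admissible traces with a history prefix in $E$;
- (F3) every Zeno trace whose history prefixes all lie in $G$ has a history prefix in $E$.

**Theorem 3 (Conservativity).** *Assume the liberal or the receptive discipline.*

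1. *The finitary specifications other than $\top$ are exactly those denoted by classical TIOTSs with non-Zeno determinisation.*
2. *Up to $\simeq$, finitary specifications are closed under $\parallel$, mirror, $\%$, and binary $\wedge$ and $\vee$.*
3. *On classical TIOTSs with non-Zeno determinisation, $\sqsubseteq$ coincides with $\sqsubseteq_r$.*

*Proof.* (1) Such a TIOTS denotes a finitary specification by Lemma 3. Conversely, take the histories in $G\setminus E$ as plain states. Send steps into $E$ to $\bot$, and disable steps that leave $G$. The result is deterministic. It is time additive by prefix-closure and (F2), timestop-free because the histories of $G$ are winning, and non-Zeno by (F3). By (F1) and (F2) it denotes the given specification.

(2) Consider first the mirror of a finitary $P$. If all history prefixes of an $I$-admissible trace lie in $U_P$, then none of its prefixes lies in $E_P$, by (F2). Lemma 2 then gives (F1) for $P^\neg$. A Zeno trace with all history prefixes in $U_P$ has none in $E_P$, so it has one outside $G_P$. This is (F3) for $P^\neg$.

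For (F2), let $w\in U_P\setminus G_P$. If $w$ is not Zeno, it is $O$-admissible, and (F1) for $P$ gives a history prefix outside $G_P$. If $w$ is Zeno, we have just found one. Conversely, no extension of a history in $U_P\setminus G_P$ lies in $G_P$, or therefore in $E_P$. The environment wins from all such histories by idling, so the $I$-admissible extensions lie in $U_P\setminus G_P$.

For disjunction, prefixes form a chain. So if all history prefixes of a trace lie in $G_P\cup G_Q$, they all lie in one of the two sets. Conditions (F1)–(F3) follow.

For parallel composition, Lemma 5 gives $P\parallel Q\simeq(P\parallel Q)/\emptyset$. The latter adds the admissible extensions of errors to both sets, just as the product of [10] does on entering $\bot$. It inherits (F1)–(F3) from the operands by Lemma 1 and (D2). Conjunction and quotient are defined from the operators already treated.

(3) Let $P$ be finitary and $R$ classical. An error of $P\parallel R$ lies in $E_P$, is faulty for $R$, or is Zeno and hence again in $E_P$. By (F2) and Lemma 3, $P\perp R$ therefore holds iff the product cannot reach $\bot$. So $\sqsubseteq$ implies $\sqsubseteq_r$.

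If $P\not\sqsubseteq Q$, then $P^\neg$ separates $P$ from $Q$, and in particular is not $\top$. By (1) and (2) it is denoted by a classical environment. So $P\not\sqsubseteq_rQ$. ∎

The conjunction, disjunction and quotient of [10] are characterised within the classical theory by the properties in Proposition 1. They therefore agree with ours up to $\simeq$, and the congruence theorem of [10] is a special case of Theorem 2.

## 5 Automating the Theory

An *expression* is built from live TIOAs by $\parallel$, mirror, $\%$, and binary $\wedge$ and $\vee$. Constants are written in binary. An automaton is *deterministic* if at most one edge is enabled for each configuration and action. It is *non-Zeno* if no Zeno trace has a run.

### 5.1 Regions and monitors

Let $M\ge1$ bound all constants in the input. A *skeleton* is a deterministic, complete timed automaton without invariants. We use the region equivalence of [2] with two standard refinements: regions record the constraints $x-y\bowtie d$ for $d\le M$, and global time modulo $1$ counts as an extra clock. With $c\ge1$ clocks there are $2^{O(c^2\log(M+1))}$ regions per location. Regions have two familiar properties.

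- An action takes all configurations of a region into a single region.
- From any configuration of a region $r$, letting time pass visits the same infinite sequence of regions $r,r\delta,r\delta\delta,\dots$. Consecutive regions differ, and only finitely many are visited in bounded time.

The region graph thus has action edges and $\delta$-edges. A *tick* is a $\delta$-edge that makes global time an integer.

Each history determines a finite path. The *path* of a trace is the limit of the paths of its history prefixes. It is infinite iff the trace is complete, and has infinitely many ticks iff the trace is divergent. Every finite prefix of it is the path of a history prefix. By the two properties, every path from the initial region is the path of some trace.

A *monitor* is a complete deterministic finite automaton that reads paths. Its state determines the current region. Its transitions carry sets of colours, including colours that mark ticks and each action.

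A set $X$ of traces is *presented* by a set $F$ of monitor states and a Boolean circuit $\varphi$ over atoms "colour $c$ occurs infinitely often" if the following holds. A trace is in $X$ iff its path is finite and ends in $F$, or is infinite and satisfies $\varphi$. Under the bounded-rate discipline we also allow atoms "the number of $a$-edges in tick-free segments is bounded".

Sets presented on one monitor are closed under Boolean operations. Under our three disciplines they include $\mathrm{Adm}_O$ and the set of Zeno traces. No atom depends on a finite prefix of the path.

We use two known facts about turn-based games on finite graphs.

- A game with $n$ positions and a Muller condition $\varphi$ on $k$ colours is determined, and can be solved in time $(2n)^{\mathrm{poly}(k)}\mathrm{poly}(|\varphi|)$ using latest appearance records [22].
- With boundedness atoms the condition is Borel, so the game is determined [18]. It is also definable in weak MSO with the unbounding quantifier, so the winner is computable [6, Example 2].

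**Lemma 7.** *If $X$ is presented, then so is $\mathsf R_O(X)$, on a monitor with twice as many states and one more colour. It is computed by solving one finite game on the monitor.*

*Proof.* Let $(F,\varphi)$ present $X'=X\cap\mathrm{Adm}_O$. In each round of the finite game, the protagonist announces an output or $\delta$. The opponent accepts it or substitutes an input, and the corresponding edge is taken. The protagonist wins if all states visited lie in $F$ and $\varphi$ holds. We claim that a history $h$ is $O$-winning for $X'$ iff its state is winning.

Suppose the protagonist has a winning strategy $f$. At $h$, and after each later event, run $f$ as though every announcement were accepted. If it announces $\delta$ exactly $j$ times and then $a$, propose $a$ at a time in the $j$-th successor region (at once if $j=0$). If it announces only $\delta$, idle.

An input no later than the deadline occurs in one of the regions passed in this simulation, and corresponds to a substitution there. So the path of every outcome follows $f$, and the outcome lies in $X'$.

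Otherwise the opponent has a winning strategy $g$. Let $\sigma$ be any timed strategy from $h$. If $\sigma$ proposes $(a,t)$ with $t$ in the $j$-th successor region, announce $\delta^ja$ to $g$, one letter at a time. If $\sigma$ idles, keep announcing $\delta$.

If $g$ substitutes an input, perform it at a time in the current region that does not exceed the deadline. Such a time exists; in the $j$-th region, take $t$. If $g$ accepts $a$, perform $(a,t)$. Then consult $\sigma$ again.

This builds an outcome whose path beyond $h$ is a play won by $g$. Either that outcome violates $\varphi$, or some history outcome ends outside $F$. So $\sigma$ does not win, and the claim follows.

Winning states lie in $F$. By Lemma 2, $\mathsf R_O(X)$ therefore consists of the traces of $X'$ whose paths visit only winning states. One extra bit of state and one colour record this. ∎

**Lemma 8.** *Let $X_i$ be presented over a skeleton with alphabet $A_i$, for $i=0,1$. Then both sets $\{w: w{\restriction}A_i\in X_i\}$ are presented over the product skeleton. The new monitor stores a product region and the two old states, and uses a constant number of new colours.*

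*Proof.* Take disjoint clocks and synchronise on shared actions. The path of $w{\restriction}A_i$ is obtained from that of $w$ by deleting the actions outside $A_i$ and the $\delta$-edges that leave the region of side $i$ unchanged. This is clear for histories, and extends to all traces by Lemma 1.

Feed the remaining edges to monitor $i$, keeping its colours. Add colours for "monitor $i$ moves" and "monitor $i$ is in $F_i$". On an infinite path, use $\varphi_i$ if monitor $i$ moves infinitely often. Otherwise its state is eventually constant, and the second colour decides membership. On a finite path, use $F_i$. ∎

### 5.2 Complexity of refinement

**Theorem 4.** *Under the liberal or the receptive discipline, refinement between expressions is:*

1. *EXPTIME-complete if all automata are deterministic;*
2. *2EXPTIME-complete if each automaton is deterministic or non-Zeno;*
3. *undecidable for arbitrary automata.*

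*Hardness in (1) and (2) already holds for comparing one classical TIOA with $\bot$. Under the bounded-rate discipline, problems (1) and (2) are decidable.*

*Proof.* A deterministic automaton, completed by a sink, serves as its own skeleton. Its monitor records the region, and whether the execution is still plain, has reached $\bot$, or has been disabled. Colouring edges by this status and by the target location presents $G_0$ and $E_0$. The monitor has exponentially many states and polynomially many colours.

For a non-Zeno automaton, Appendix A presents $G_0$ and $E_0$ with exponentially many skeleton locations, clocks and colours, and doubly exponentially many monitor states.

Equation (1) and each operator use a bounded number of Boolean operations, realisations and products. Each operand is needed only once, since its two sets share a monitor. So Lemmas 7 and 8 present the error set of $P^\neg\parallel Q$.

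Let $m$ be the input size, and $N$ the number of regions of the product of all skeletons. Every monitor constructed has at most $(2N)^{O(m)}$ times as many states as the product of the initial monitors. Only polynomially many colours and gates are added.

By Theorem 1, it remains to test the error set for emptiness. As every path belongs to a trace, this is a reachability question together with a one-player game. The cited results on finite games now give exponential time in (1), doubly exponential time in (2), and decidability under the bounded-rate discipline.

The lower bounds and (3) are proved in Appendix B. ∎

## 6 Three Examples

**Backpropagation is not enough.** Let $P$ have one location with co-invariant $x\le1$, no outputs, and an unguarded input loop that resets no clock. The normalisation of [10] removes a state only if an output leads to $\bot$, or if a delay leads to $\bot$ and no safe input is available on the way. It removes nothing here, since the input is always safe.

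Yet an environment must either let time pass $1$ or produce a Zeno trace. So $U_P=\emptyset$ and $P\simeq\bot$ under every discipline. The non-Zenoness assumption thus cannot simply be deleted from the constructions of [10].

**The discipline matters.** A repeater accepts $a$ at any time and must then emit $b$ before time passes. Further inputs are absorbed until it does so. Under the receptive discipline it denotes $\top$, since its inputs can force Zeno output.

Under the liberal discipline it is realisable, by Lemma 3. It is error-free with a source that accepts every $b$ and guarantees finitely many $a$'s in finite time. Two repeaters connected in a cycle, one of them initially triggered, produce a Zeno trace. Their composition reports this as an error.

**Finite traces are not enough.** Let $P$ and $Q$ have no inputs, and let both be able to emit $a$ once, at any time. Let $Q$ also guarantee that it eventually does so. They have the same histories and no errors, so $U_P=U_Q=\mathrm{Tr}$. By Theorem 1, $P\sqsubseteq Q$ but $Q\not\sqsubseteq P$.

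## 7 Comparison with Related Work

The closest work is [10], whose automata, game rules and notion of substitutivity we have adopted. The other main points of comparison are as follows.

- *Trace theories.* Dill [14] introduced mirror-based conformance, and treated untimed liveness through complete trace structures with a game-based receptiveness condition. The operator $\mathsf R_O$ is a timed form of the realisable part of [1]. Quotient by mirroring is due to Verhoeff [23]. The algebra of pairs of sets follows Negulescu [19], and Lemma 6 is an orthogonality argument of the kind used in [15]. To apply these ideas in dense time, one must know that composing and hiding environments preserves realisability in the presence of Zeno runs. Lemmas 4 and 5 supply this.

- *Live timed I/O automata.* Segala et al. [21] compose receptive timed systems with general liveness, and compare them by inclusion of live traces. They have no error sets, mirror or quotient. Their kind of preorder appears here as a special case. Under the receptive discipline, if all errors of $P$ and $Q$ are Zeno, then $U_P=U_Q=\mathrm{Adm}_I$, and Theorem 1 reduces to inclusion of non-Zeno behaviours.

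- *Timed interfaces.* De Alfaro, Henzinger and Stoelinga [13] handle time divergence by blame assignment, but define no conjunction or quotient. The use of ticks and region games in Lemma 7 follows [12].

- *Simulation-based theories.* The theory of [11, 16] has conjunction and quotient for deterministic input-enabled systems, with alternating simulation as refinement. Bourke et al. [7] use Büchi games to enforce liveness and implementability in that setting. Our theorem concerns a different question, namely the weakest precongruence when assumptions and guarantees are themselves liveness properties.

- *Determinisation.* Baier et al. [4] showed that strongly non-Zeno timed automata are determinisable; see also [5]. Appendix A adapts their idea of using a fresh clock for each event.

## 8 Conclusion and Future Work

The weakest congruence theorem for realisable timed specifications needs neither non-Zenoness nor a bound on liveness. For deterministic automata under the liberal and receptive disciplines, the extension leaves the complexity unchanged: refinement of arbitrary expressions is in EXPTIME, and the classical case is already EXPTIME-hard.

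The decision procedures do not cover hiding or quotient under partial observation, and we have no tight complexity bound for the bounded-rate discipline. These questions, and a zone-based implementation, remain for future work.

## Appendix A Monitors for Non-Zeno Automata

Let $\mathcal A$ be a non-Zeno live TIOA. Let $K$ be its number of regions, defined as in Section 5.1; it is exponential in the input size.

**A rate bound.** No run has more than $K$ events in an interval $[j,j+1)$. Otherwise two of those events would end in the same region. The cycle between them contains an action and no tick, and repeating it forever would give a Zeno run.

Put $B=K(M+1)+1$. Let $t_i$ be the time of the $i$-th event of a run, with $t_0=0$. The interval $[t_i,t_i+M]$ meets at most $M+1$ of the unit intervals. Hence
$$t_{i+B}-t_i>M. \tag{3}$$

**The skeleton.** The skeleton counts events modulo $B$. It has clocks $y_0,\dots,y_{B-1}$, and the $i$-th event resets $y_{i\bmod B}$. A *token* consists of:

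- a location of $\mathcal A$;
- for each clock of $\mathcal A$, the index of a skeleton clock with the same value, or a mark saying that it exceeds $M$;
- the truth values of the diagonal constraints occurring in $\mathcal A$.

There are exponentially many tokens. Initially every clock has index $0$.

A token and a skeleton region determine which steps of $\mathcal A$ are possible, and whether each ends in a plain configuration or in $\bot$. They also determine the token after a plain step. At an event, the clocks being reset receive the index of that event. Any other clock holding that index is marked as exceeding $M$, which is correct by (3). A diagonal constraint changes only when one of its clocks is reset, and then reduces to a constraint on a single clock.

Runs of $\mathcal A$ over a trace therefore correspond to runs of a nondeterministic token automaton over its path. The subset construction recognises the faulty traces and the incomplete traces with a run.

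For each of $\gamma$ and $\gamma\wedge\neg\alpha$, a Büchi automaton of exponential size recognises the infinite paths with a satisfying run. It guesses which locations, actions and ticks recur, and verifies the guess. Safra's construction [20] turns an $n$-state Büchi automaton into a deterministic Rabin automaton with $2^{O(n\log n)}$ states and $O(n)$ pairs.

The product of these deterministic automata with the region graph presents $G_0$ and $E_0$. It has doubly exponentially many states and exponentially many colours. ∎

## Appendix B Lower Bounds

By Theorem 1, $P\sqsubseteq\bot$ iff $U_P=\emptyset$. By Lemma 2, $U_P\ne\emptyset$ iff the environment has an admissible strategy from $\epsilon$ that avoids $E_P$. Both complexity classes are closed under complement, so it suffices to prove the latter question hard.

All automata below have $\gamma=\alpha=\mathit{true}$. If the component leaves $G_P$, the environment wins by idling, so we consider only plays inside $G_P$.

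**EXPTIME.** A countdown game has a finite set of moves $(s,d,s')$ with $d\in\mathbb N_{>0}$, an initial state and a target $c$. In state $s$, player 1 chooses an available $d$, and player 2 chooses a matching $s'$. Player 1 wins if the sum of the chosen numbers reaches exactly $c$. Deciding the winner is EXPTIME-complete [17].

Use clocks $x$ and $y$, where $y$ is never reset. Location $s$ has co-invariant $y\le c$. For each available $d$, a separate input with guard $x=d$ resets $x$ and leads to location $(s,d)$. That location has invariant $x\le0$, and a separate output to each matching $s'$. Finally, an input with guard $x=0\wedge y=c$ leads from $s$ to a location with no edges or constraints.

This TIOA is deterministic and classical. The environment avoids errors only by reaching the last location, which it can force iff player 1 wins.

**2EXPTIME.** This class equals alternating exponential space. Take an alternating machine whose computations all halt, and whose configurations are words of exponential length $N$ with fixed end markers. Each non-halting configuration has two successors, indexed by a bit. Each inner symbol $j$ of a successor is determined by the bit and the symbols $j-1,j,j+1$ of its predecessor.

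The environment writes blocks of $N$ symbols, one per time unit. A clock $x$, reset at each event, enforces the timing through the guard $x=1$ and the co-invariant $x\le1$. A clock $z$ measures the position in the block. The finite control checks the end markers, checks that the first block is the initial configuration, and records the first machine state in each block. After a block:

- if the state is existential, the environment inputs a bit one time unit later;
- if it is universal, the component outputs either bit one time unit later, under the invariant $x\le1$;
- if it is accepting, the automaton enters a location with no edges or constraints;
- if it is rejecting or absent, the automaton enters a location with no edges and co-invariant $x\le1$.

Nondeterminism is used once in a run. On reading symbol $j+1$ of a block, the automaton may store symbols $j-1,j,j+1$ and reset a third clock $y$. It then stores the next bit. When $y=N$, the symbol being read is symbol $j$ of the next block, and only the correct symbol has an edge.

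The automaton is classical and has polynomial size. Any incorrect symbol makes the trace faulty. So an environment that avoids errors must write true successors and reach acceptance against every choice of universal bits. Such a strategy exists iff the machine accepts. It is admissible because it acts only finitely often on each outcome.

**Undecidability.** Universality of timed automata over finite timed words is undecidable [2, 3]. Given such an automaton, make its letters inputs and complete it with a rejecting sink. Add an output $\checkmark$ from each accepting location to the sink. Call the result $P$, and let $Q$ arise in the same way from a one-location universal automaton.

If the given automaton is universal, then $P$ and $Q$ denote the same specification. Otherwise, a rejected word followed by $\checkmark$ gives a history in $G_Q\setminus G_P$. Every error of $P$ has infinitely many inputs, so the environment wins from every history by idling. That history therefore lies in $U_P$, and $P\not\sqsubseteq Q$ by Theorem 1. ∎
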